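# Byzantine-Resilient Decentralized Stochastic Optimization without a Spectral Gap: The Exact Limit of Isotropic Aggregation Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies decentralized stochastic optimization in $\mathbb R^D$ when each of $N$ honest workers has at most $q$ Byzantine neighbors and the honest subgraph is $r$-robust. No spectral gap is assumed. Many aggregation rules, including geometric median and clipping, are *isotropic*: they use only the Euclidean geometry of the messages. We prove that isotropic rules can reach agreement on all such networks if and only if $r>Dq$. When $r\le Dq$, one fixed undirected network with $q$ Byzantine workers cancels all communication under every isotropic rule. A variant defeats iterative outlier scissor (IOS), and memory does not help once $D\ge 32r/q$. We then propose directional scissor, an anisotropic rule that reaches agreement whenever $r>q$. Its asymptotic learning error is at most $(1+2\sqrt{q\ln N/r})^2\delta_{\rm out}^2$, where $\delta_{\rm out}^2$ measures data heterogeneity. No algorithm that reaches agreement can guarantee less than $\delta_{\rm out}^2$.

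**Index Terms.** Decentralized network, stochastic optimization, Byzantine attacks, graph robustness, isotropy.

## I. Introduction

In decentralized learning, workers train a common model by exchanging messages with their neighbors. Byzantine workers may send arbitrary messages, so honest workers replace averaging with a robust aggregation rule. Wu, Chen and Ling [1] observed that this can destroy agreement. In their *two-castle* example, median-type rules keep two groups of honest workers apart forever. They proposed IOS and proved that it restores agreement under a spectral condition.

That condition excludes many natural networks. Suppose honest workers sit on a ring, each linked to the $w$ nearest on either side. The algebraic connectivity is $O(w^3/N^2)$, so spectral guarantees allow no Byzantine neighbor when $N$ is large. Yet scalar consensus on this ring tolerates about $w/2$ Byzantine neighbors per worker. We ask which aggregation rules can use this kind of redundancy in high dimension.

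**Spectral conditions.** The analysis of [1] needs a contraction constant below $\lambda/(8\sqrt N)$, where $\lambda$ is a spectral gap. Self-centered clipping also needs a spectral gap [2]. Gaucher, Dieuleveut and Hendrikx [3] give a clipping rule that works when the algebraic connectivity $\mu_2$ of the honest subgraph exceeds $4q$. They show that no guarantee based on $\mu_2$ alone extends to $\mu_2\le2q$, and raise the question of how $r$-robustness fits into this picture. On complete graphs, Euclidean methods achieve dimension-free resilience [4].

**Combinatorial conditions.** Trimming solves scalar consensus and optimization on robust graphs [5]–[7]. In higher dimension, the guarantees analyzed in [8] pay for $D$ in the error bound or in the required robustness, or give up agreement. Vaidya [9] showed that $(Dq+1)$-robustness of the honest subgraph suffices for vector consensus with $q$ faults. The dimension-dependent lower bounds of [9], [10] require outputs to stay in the convex hull of the honest inputs. Learning does not require this, and our lower bounds do not assume it.

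**Borrowed ideas.** Symmetry arguments are classical for anonymous networks and robots [11], [12]. Our attack extends the isolation attack of [1] and the dissensus attack of [2], which cancel a weighted mean. Our algorithm draws on coordinate blocks [13], random rotations [14], and the reduction from learning to agreement [15].

Our contributions are the following.

- **C1)** We find the exact limit of isotropic rules: agreement on all networks is possible if and only if $r>Dq$. The impossibility persists when $\mu_2>q$, so the two known sufficient conditions cannot be usefully combined.
- **C2)** For $D\ge32r/q$, we extend the impossibility to isotropic algorithms with unlimited memory and link-specific messages, on networks where honest degrees are $O(r)$.
- **C3)** We propose directional scissor. It works for every $r>q$, and its asymptotic error bound involves neither the dimension, the spectral gap, nor the gradient noise.

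## II. Byzantine-Resilient Optimization on Robust Networks

Consider a fixed undirected graph with honest workers $\mathcal N$ and Byzantine workers $\mathcal B$, where $N=|\mathcal N|\ge2$. Let $\mathcal N_n$ be the honest neighbors of worker $n$. The goal is to minimize $f=\frac1N\sum_{n\in\mathcal N}f_n$ over $\mathbb R^D$. As in [1], honest workers start from a common $x^0$ and iterate

$$x_n^{k+\frac12}=x_n^k-\alpha\nabla f_n(x_n^k;\xi_n^k),\qquad x_n^{k+1}=\mathcal A_n^k\big(x_n^{k+\frac12};\{y_m\}\big).\tag{1}$$

Here $y_m=x_m^{k+1/2}$ for an honest neighbor $m$. A Byzantine neighbor sends any vector, which may depend on the recipient and on the entire history.

**Assumption 1.** Each $f_n$ is $L$-smooth, and $f\ge f^*$.

**Assumption 2.** Given the past, stochastic gradients are unbiased with variance at most $\delta_{\rm in}^2$.

**Assumption 3.** $\|\nabla f_n(x)-\nabla f(x)\|\le\delta_{\rm out}$ for all $x$ and $n\in\mathcal N$.

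Let $\bar x^k$ be the honest average and $H^k=\frac1N\sum_n\|x_n^k-\bar x^k\|^2$. With $\alpha=K^{-1/2}$, the asymptotic learning error and disagreement are

$$\mathsf{Err}=\limsup_{K\to\infty}\frac1K\sum_{k<K}\mathbb E\|\nabla f(\bar x^k)\|^2,\qquad \mathsf{Dis}=\limsup_{K\to\infty}\frac1K\sum_{k<K}\mathbb E H^k .$$

**Definition 1 ($(r,q)$-network).** A *castle* is a nonempty set $S\subseteq\mathcal N$ in which every member has fewer than $r$ honest neighbors outside $S$. An *$(r,q)$-network* has no two disjoint castles, and each of its honest workers has at most $q$ Byzantine neighbors.

The first requirement is $r$-robustness [5] of the honest subgraph. We assume $r>q\ge1$ throughout. This cannot be weakened: two large cliques joined by a $q$-regular bipartite graph are $q$-robust, and each clique must treat the other as possibly Byzantine. We write $\mu_2$ for the second smallest Laplacian eigenvalue of the honest subgraph.

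## III. Aggregation Rules and Our Proposal

### A. Isotropic Rules

**Definition 2 (Isotropic rule).** A rule $\mathcal A$ is *isotropic* if it does not depend on the order of the messages and

$$\mathcal A(\phi(x);\{\phi(y_m)\})=\phi(\mathcal A(x;\{y_m\}))$$

for every isometry $\phi$ of $\mathbb R^D$. Each message may be tagged with the degree announced by its sender, which permits Metropolis–Hastings weights.

No continuity or robustness property is assumed. The rule may vary with the worker and the iteration. Examples are weighted mean, geometric median (taking the midpoint when it is not unique), self-centered clipping [2], and adaptive clipping [3]. IOS is isotropic except for its tie-breaking, and we treat it separately.

### B. Our Proposal: Directional Scissor

Fix an integer $b\ge1$ with $bq<r$. Fix $0<\eta\le1/(2d_{\max})$, where $d_{\max}$ bounds the degrees of honest workers. Split an orthonormal basis $U$ into $\lceil D/b\rceil$ consecutive groups of at most $b$ vectors. We call their spans *blocks* and denote the projections onto them by $P_j$.

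A worker with model $x$ and messages $y_m$ evaluates a unit vector $u$ as follows. It lists the numbers $\langle u,y_m-x\rangle$. It deletes the $q$ largest positive ones and the $bq$ most negative ones, or all of a sign if there are fewer. Let $s(u)$ be the sum of the rest. Directional scissor (DS) returns

$$\mathrm{DS}_U(x;\{y_m\})=x+\eta v,\tag{2}$$

where $v$ is the vector of least norm such that

$$\langle u,v\rangle\le s(u)\quad\text{for every unit vector $u$ lying in a block.}\tag{3}$$

Lemma 1 in Appendix B shows that (3) is feasible. For $b=1$, DS is coordinate-wise trimming in the basis $U$. For $b\ge D$, it is isotropic. The function $s$ is piecewise linear, so (3) reduces to $d_{\max}^{O(b)}$ linear constraints per block.

The basis changes over time. Fix a public sequence $U_1,U_2,\dots$ whose empirical distribution converges weakly to the uniform distribution on orthonormal bases. Almost every sequence of independent uniform bases qualifies. The attacker may know the whole sequence.

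> **Algorithm 1: Decentralized SGD with DS**
>
> Set $T=\lceil K^{1/4}\rceil$ and $J=M=\lceil K^{1/8}\rceil$. In round $t=0,1,\dots$:
> 1. Run $T$ iterations of (1) in which $\mathcal A_n^k$ returns the worker's own model.
> 2. Run $J$ iterations of (1) with $\mathcal A_n^k=\mathrm{DS}_U$, where $U=U_{1+(t\bmod M)}$.

## IV. Disagreement of Isotropic Methods

### A. Aggregation Rules

Excluding two castles is enough for scalar agreement. It is not enough for isotropic rules, because Byzantine messages can complete every honest neighborhood to a symmetric configuration.

**Theorem 1 (Isolation of all isotropic rules).** *Let $q<r\le Dq$. There are an $(r,q)$-network with exactly $q$ Byzantine workers and $\mu_2>q$, an initial model, an attack, and costs indexed by $\epsilon\in(0,1]$, with the following properties.*

1. *Assumptions 1–3 hold with $\delta_{\rm in}=0$ and $\delta_{\rm out}=O(\epsilon)$. Both $L$ and $f(x^0)-f^*$ are bounded independently of $\epsilon$.*
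2. *For any isotropic rules, every aggregation in (1) returns the worker's own model.*
3. *For any isotropic rules, $\mathsf{Dis}\ge1$ and $\mathsf{Err}=1$.*

Thus the workers behave exactly as if they never communicated, and no bound $\mathsf{Err}\le C(\delta_{\rm in}^2+\delta_{\rm out}^2)$ holds. When $D\ge r$, one Byzantine worker suffices.

**Proposition 1 (IOS).** *For a modified network and attack, the conclusions of Theorem 1 hold for IOS with $q$ discarded messages, uniform or Metropolis–Hastings weights, and arbitrary tie-breaking.*

Both proofs are in Section VII.

### B. Algorithms with Memory

One might hope to escape Theorem 1 through momentum, gradient tracking, dual variables or reputation scores. To cover these, consider the costs $f_n(x)=\frac12\|x-z_n\|^2$ with $x^0=0$, and let worker $n$ know $z_n$.

**Definition 3 (Isotropic algorithm).** A message is a finite ordered list of vectors and real numbers. The *record* of a link is the sequence of all messages received on it. A worker's model is a function of $z_n$ and the multiset of its records. Its next message on a link is a function of these data and that link's record. The functions are common to all workers and commute with orthogonal maps, which act on the vectors and fix the numbers.

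**Theorem 2 (Memory does not help).** *Let $D\ge32r/q$ and $\Lambda>0$. There are an $(r,q)$-network with $q$ Byzantine workers and honest degrees below $33r$, and vectors $z_n$ with $\delta_{\rm out}=1$, such that every isotropic algorithm admits an attack forcing*

$$\|\nabla f(\bar x^k)\|\ge\Lambda\big(1-\sqrt{H^k}\big)\quad\text{for all }k.$$

The proof is in Appendix A. On this instance, local training without communication converges to $H=1$. Any fixed improvement in agreement therefore costs an arbitrarily large learning error.

**Remark 1.** Definition 3 excludes algorithms that use worker identities or random symmetry breaking, or that forward unordered sets of received vectors.

## V. Agreement and Asymptotic Learning Error of DS

**Theorem 3 (Convergence).** *Under Assumptions 1–3, on every $(r,q)$-network and under every attack, Algorithm 1 has $\mathsf{Dis}=0$ and*

$$\mathsf{Err}\le\Big(1+2\sqrt{\tfrac{\ln N}{b+1}}\Big)^2\delta_{\rm out}^2.\tag{4}$$

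*If $b\ge D$, then $\mathsf{Err}\le\delta_{\rm out}^2$. If $\mu_2\ge32bq$, then $\mathsf{Err}\le(32bq/\mu_2)\,\delta_{\rm out}^2$.*

The proof is in Appendix B. Choosing $b=\lceil r/q\rceil-1$ gives the bound in the abstract. The last statement shows that the same algorithm benefits from a spectral gap when one is present.

The leading constant in (4) cannot be improved. The following proposition adapts the local-set argument of [7] and is proved in Appendix C.

**Proposition 2 (Lower bound).** *Suppose an algorithm has $\mathsf{Dis}=0$ on all $(r,q)$-networks. Then $\mathsf{Err}\ge\delta_{\rm out}^2>0$ on some such network with $N=2r^2$ and quadratic costs.*

## VI. Guidelines for Networks without a Spectral Gap

Theorem 1, together with Theorem 3 for $b=D$, gives the exact threshold.

**Corollary 1.** *Isotropic rules that guarantee $\mathsf{Dis}=0$ on all $(r,q)$-networks under Assumptions 1–3 exist if and only if $r>Dq$.*

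Suppose both $r$ and $\mu_2$ are known. Isotropic rules can reach agreement if $r>Dq$, and also if $\mu_2>4q$ by [3]. By Theorem 1, they cannot guarantee it from $r=Dq$ and $\mu_2>q$ together.

| Rule | Isotropic | Agreement on all $(r,q)$-networks |
|---|---|---|
| Geometric median, clipping | yes | fails if $r\le Dq$ |
| IOS | up to ties | fails if $r\le Dq$ |
| DS with $b=D$ | yes | holds if $r>Dq$ |
| DS with $b<D$ | no | holds if $r>bq$, for every $D$ |

> **Guidelines.** Without a spectral gap, aggregate in blocks of dimension less than $r/q$ to obtain agreement. Rotate the blocks over time to obtain a dimension-free error bound.

The first guideline is sharp for rules that act separately and isotropically on fixed blocks, since Theorem 1 applies inside any larger block.

## VII. Proofs of Theorem 1 and Proposition 1

**Step 1: Simplices that point inward.** Let $h=\lceil r/q\rceil$, so that $2\le h\le D$. Identify an $h$-dimensional subspace $V\subseteq\mathbb R^D$ with $\{x\in\mathbb R^{h+1}:\sum_ix_i=0\}$. The vectors $v_i=e_i-\frac1{h+1}\mathbf 1$, $0\le i\le h$, form a regular simplex centered at $0$.

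Given a unit vector $u\in V$, choose a reflection $Q$ of $V$, or the identity, with $Qv_0=\|v_0\|u$. Then $\langle u,Qv_i\rangle<0$ for $i\ge1$. These strict inequalities persist when the normal of the reflection is replaced by a nearby rational vector. They also hold in a neighborhood of $u$.

By compactness of the sphere, there are finitely many centered regular simplices $(w_0,\dots,w_h)$ and a constant $c>0$ such that every unit $u\in V$ satisfies

$$\langle u,w_i\rangle\le-c,\qquad i=1,\dots,h,$$

for one of them. After clearing denominators, all their vertices lie in the lattice $V\cap\mathbb Z^{h+1}$.

Take $R$ large, and in particular larger than every $\|w_i\|$. Each $p\in V$ with $\|p\|\ge R$ then has a simplex for which

$$\|p+w_i\|^2\le\|p\|^2-2c\|p\|+\|w_i\|^2<\|p\|^2,\qquad i=1,\dots,h.\tag{5}$$

Let $\mathcal P$ be the set of lattice points of norm at most $3R$, with one point $p^*$ of largest norm removed. We call its elements *sites*. For large $R$ we have $\|p^*\|>2R$. The mean $\bar p=-p^*/|\mathcal P|$ is nonzero and has norm below $1$, because $|\mathcal P|=\Omega(R^2)$. Hence $\bar p$ is not a site.

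**Step 2: The network.** Place a clique of $n_0$ honest workers at each site. At each site $p\ne0$, designate $r$ workers as *receivers* and link them as follows.

- If $\|p\|<R$, each receiver has $r$ links to site $0$ and $r$ links to site $2p$. We call it an *inner* receiver.
- If $\|p\|\ge R$, each receiver has $q$ links to each of the sites $p+w_1,\dots,p+w_h$ from (5). We call it an *outer* receiver.

Each of these links ends at a *sender*, a non-receiver that has no other link to another site. Reserve $n_1$ workers per site for these roles.

Next, join each pair of sites by $t$ disjoint copies of $K_{q,q}$, using fresh workers. Thus $n_0=n_1+(|\mathcal P|-1)tq$. We take $t$ large while $\mathcal P$ and $n_1$ stay fixed. Finally, link $q$ Byzantine workers to all honest workers.

**Step 3: Robustness.** A castle that meets a clique contains all but at most $r-1$ of its members. If it meets site $p\ne0$, it therefore contains a receiver there. That receiver has at least $r$ neighbors at sites of smaller norm, since $hq\ge r$. So the castle meets a site of smaller norm.

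Repeating this argument, every castle meets site $0$, and so contains more than half of that site. No two castles are disjoint.

**Step 4: Algebraic connectivity.** Suppose a unit vector $x\perp\mathbf 1$ in $\mathbb R^N$ has Laplacian energy at most $q$. Write $x=y+z$, where $y$ consists of the site averages. The cliques contribute energy $n_0\|z\|^2$, so $\|z\|^2\le q/n_0$.

Let $\mathcal D_0$ be the energy of the $K_{q,q}$ links. Then

$$\sqrt{\mathcal D_0(x)}\ge\sqrt{\mathcal D_0(y)}-\sqrt{2q}\,\|z\|,\qquad \mathcal D_0(y)=\frac{tq^2|\mathcal P|}{n_0}\|y\|^2 .$$

As $t\to\infty$, this gives $\mathcal D_0(x)\ge q|\mathcal P|/(|\mathcal P|-1)-o(1)>q$, a contradiction. Hence $\mu_2>q$ for large $t$.

**Step 5: The attack.** Let $p_n$ be the site of worker $n$. Suppose the honest models before aggregation have the form

$$(1-a)x^0+ap_n,\qquad 0<a\le1.\tag{6}$$

We describe messages in the coordinates $p$.

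- To an outer receiver at $p$, all Byzantine workers send $p+w_0$ and announce the common degree of the senders.
- To an inner receiver, they send its own position.
- Every other worker has at most $q$ neighbors at other sites. If it is at $p$ and such a neighbor is at $p'$, one Byzantine worker sends $2p-p'$ and announces that neighbor's degree. The remaining Byzantine workers send $p$.

In the last two cases, the tagged messages are invariant under point reflection in $p$. In the first case, the messages other than $p$ form a regular simplex centered at $p$, with each vertex repeated $q$ times. They are invariant under the symmetries of that simplex and under negation of $V^\perp$.

In every case, the input is preserved by a group of isometries whose only common fixed point is the worker's own model. By Definition 2, the output is fixed by this group. It is therefore the worker's own model.

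**Step 6: The costs.** Choose $x^0\in V$ outside the finitely many lines joining $\bar p$ to a site. Then no segment $[x^0,p]$ with $p\in\mathcal P$ contains $\bar p$. Let $\varphi$ be a smooth compactly supported function that vanishes near these segments and has $\|\nabla\varphi(\bar p)\|=1$. Set

$$f_n(x)=\tfrac\epsilon2\|x-p_n\|^2+\varphi(x).$$

Then $\delta_{\rm out}=\epsilon\max_n\|p_n-\bar p\|$, and property 1 holds.

By induction and Step 5, $x_n^k=(1-a_k)x^0+a_kp_n$ with $a_k=1-(1-\alpha\epsilon)^k$. This proves property 2. Since $a_k=1-o(1)$ for all but $o(K)$ iterations,

$$\mathsf{Err}=\|\nabla f(\bar p)\|^2=1,\qquad \mathsf{Dis}=\frac1{|\mathcal P|}\sum_{p\in\mathcal P}\|p-\bar p\|^2\ge1 .$$

This proves Theorem 1. ∎

**Proof of Proposition 1.** IOS repeatedly discards the received message farthest from the weighted average of the retained models, including its own. After $q$ removals it returns that average.

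Give each receiver $q$ additional links to fresh senders at a site at distance at least $2R$. Such a site exists because $\mathcal P$ has diameter at least $4R$. Steps 3 and 4 still apply. Byzantine workers treat outer receivers as before, and send every other worker its own model.

Assume (6). Each message has weight at most $1/n_0$, and the number of messages differing from the worker's model is bounded independently of $t$. Every running average is therefore within $O(a/n_0)$ of that model.

For large $t$, a non-receiver discards all of its at most $q$ differing messages. A receiver discards the $q$ new messages, because they are at distance at least $2Ra$ and all others are within $Ra$. Its remaining differing messages have equal weights and are centered at its model. So IOS returns the worker's own model, and Step 6 applies. ∎

## VIII. Conclusions

The disagreement found in [1] for median-type rules affects every isotropic rule once the network is only assumed to be $r$-robust with $r\le Dq$. Directional scissor avoids it for every $r>q$. Its error bound is within a factor $1+o(1)$ of optimal when $q\ln N=o(r)$.

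Some limitations remain. Our counterexample networks grow at least exponentially with $r/q$, though their size does not depend on $D$. Theorem 3 is asymptotic, and its proof allows a transient exponential in $N$ when there is no spectral gap. We do not know whether the term $q\ln N/r$ is necessary for iterations of the form (1).

## Appendix A: Proof of Theorem 2

**The network.** Let $d$ be a power of two with $8r/q\le d<16r/q$, and let $m=d-1$. Deleting the constant column of a Sylvester–Hadamard matrix gives $h_1,\dots,h_d\in\{\pm1\}^m$, any two of which differ in $d/2$ coordinates.

Choose an odd $\ell\ge3$ and an angle $\theta\in\frac{2\pi}{\ell}\mathbb Z$ such that $\tau=1-\cos\theta$ satisfies

$$\tau d^2>2,\qquad c^2:=\frac{2-\tau}{\tau d^2-2}\ge\Lambda^2,\qquad c>0 .$$

This is possible because such angles are dense as $\ell$ varies.

Honest workers are triples $(a,\sigma,i)\in\mathbb Z_\ell^m\times\{\pm1\}^m\times\{1,\dots,q\}$, and we call $a$ the site. There are two types of link.

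- *Short links.* Arrange the $2^mq>16r$ workers of each site on a ring. Join each to the $8r$ nearest on either side.
- *Long links.* Join $(a,\sigma,i)$ to $(a+\sigma\odot h_j,-\sigma,i')$ for all $j$ and $i'$, where $\odot$ is the entrywise product. This relation is symmetric.

The $q$ Byzantine workers are linked to all honest workers. Honest degrees equal $16r+dq+q<33r$.

**Robustness.** Let a castle $S$ meet site $a$. Any $8r+1$ consecutive workers on the ring form a clique. If such a window meets $S$, at most $r-1$ of its members lie outside $S$, so the next window also meets $S$. Hence less than $1/8$ of the site lies outside $S$. In particular, disjoint castles meet disjoint sets of sites.

Choose a uniform worker at $a$ and a uniform honest long link of that worker. The other end is at site $a+s$, with $s$ uniform in $\{\pm1\}^m$. It belongs to $S$ with probability greater than $1-\frac18-\frac r{dq}\ge\frac34$.

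Now suppose $S$ and $S'$ are disjoint castles. Since $\ell$ is odd, we can choose a site $a$ met by $S$, a site $a'$ met by $S'$, and $k\in\mathbb Z^m$ with $a'\equiv a+2k$, so that $\|k\|_1$ is minimal. Some $k_j$ is nonzero. Let $s$ be uniform, and let $s'$ be $s$ with its $j$th sign flipped.

With positive probability, $s_j=\operatorname{sign}k_j$, the castle $S$ meets $a+s$, and the castle $S'$ meets $a'+s'$. These two sites differ by $2(k-\operatorname{sign}(k_j)e_j)$, which contradicts minimality.

**The data.** In $\mathbb R\times\mathbb C^m\subseteq\mathbb R^D$, give every worker at site $a$ the vector

$$z(a)=\big(c,\ m^{-1/2}e^{\mathrm i\theta a_1},\dots,m^{-1/2}e^{\mathrm i\theta a_m}\big).$$

The minimizer of $f$ is $(c,0)$, and $\delta_{\rm out}=1$. Put $\nu=\|z(a)\|^2=1+c^2=\tau(d^2-1)/(\tau d^2-2)$.

Fix a worker with vector $z$. Its long neighbors hold vectors $z^{(1)},\dots,z^{(d)}$, each $q$ times, and $\langle z,z^{(j)}\rangle=\nu-\tau$. Thus $z^{(j)}=(1-\tau/\nu)z+y_j$ with $y_j\perp z$. Direct computation gives, for $i\ne j$,

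$$\|y_j\|^2=2\tau-\frac{\tau^2}{\nu}=\frac{d^2\sin^2\theta}{d^2-1},\qquad \|y_i-y_j\|^2=\frac{2d\sin^2\theta}{d-1}.$$

So $\langle y_i,y_j\rangle=-\|y_j\|^2/d$. With $y_0=-\sum_{j\ge1}y_j$, the vectors $y_0,\dots,y_d$ form a centered regular simplex.

Toward this worker, each Byzantine worker poses as a long neighbor holding $z^{(0)}=(1-\tau/\nu)z+y_0$. The completed neighborhoods have two properties.

1. Any two of them are related by an orthogonal map that takes any chosen link to any chosen link of the same type.
2. The vectors fixed by all orthogonal symmetries of a neighborhood are the multiples of $z$. Those fixed by the symmetries that also fix $z^{(j)}$ form $\operatorname{span}(z,z^{(j)})$.

**The attack.** We maintain the following invariant in every round. Messages to honest workers on links of the same type have the same length and the same numbers. Their corresponding vectors are the same linear combination of the sender's and the recipient's data.

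Suppose this holds for all earlier rounds. Then the maps in properties 1 and 2 also carry the records to one another. By property 2 and Definition 3, each vector in a new honest message lies in the span of the two endpoints' data. By property 1, its coefficients and the accompanying numbers are common to all links of that type. The Byzantine workers send the long-link message computed from their pretended data. This preserves the invariant.

The same reasoning applied to the models gives $x_n^k=a_kz_n$ with a common scalar $a_k$. Hence $H^k=a_k^2$ and

$$\|\nabla f(\bar x^k)\|=c\,|1-a_k|\ge\Lambda\big(1-\sqrt{H^k}\big).\qquad∎$$

## Appendix B: Proof of Theorem 3

### A. Two Lemmas

**Lemma 1.** *System (3) is feasible. At an honest worker $n$, for every solution $v$ and every unit $u$ in a block, there is $I\subseteq\mathcal N_n$ with $|I|\le bq$ such that*

$$\langle u,v\rangle\le\sum_{m\in\mathcal N_n\setminus I}\langle u,y_m-x\rangle .\tag{7}$$

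*Proof.* The constraints separate over blocks. Take unit vectors $u_0,\dots,u_b$ in block $j$. For each $u_i$, mark the messages giving its $q$ largest positive terms. Let $v$ be the sum of $P_j(y_m-x)$ over the unmarked messages.

In direction $u_i$, this sum omits the $q$ largest positive terms and at most $bq$ others. So $\langle u_i,v\rangle\le s(u_i)$ for every $i$. By Helly's theorem, every finite set of constraints in the block is feasible. The constraints for the signed basis vectors define a compact set, so all constraints are simultaneously feasible.

For (7), the positive terms retained in $s(u)$ sum to at most the sum of the honest positive terms. The retained negative terms have total magnitude at least that of the honest negative terms with their $bq$ largest magnitudes removed. Let $I$ index those removed honest terms. ∎

**Lemma 2.** *Fix a basis. Let honest vectors $w_n$ undergo $J$ steps, each consisting of a perturbation followed by DS, with result $w_n'$. Let $E$ be the sum over the steps of the largest perturbation norm. For every unit $u$ in a block:*

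*(a) $\max_n\langle u,w'_n\rangle\le\max_n\langle u,w_n\rangle+E$.*

*(b) If the numbers $\langle u,w_n\rangle$ have range $\Delta$, then the numbers $\langle u,w'_n\rangle$ have range at most $\theta_J\Delta+2E$, where $\theta_J=(1-\eta^N/2)^{\lfloor J/N\rfloor}$.*

*(c) If $\zeta:=\sqrt{32bq/\mu_2}\le1$, then $\|\bar w'-\bar w\|\le\zeta\sigma+2E$, where $\sigma^2=\frac1N\sum_n\|w_n-\bar w\|^2$.*

*Proof.* By (7), the projection of a DS output on $u$ is at most a convex combination of honest projections. This combination has weight at least $1/2\ge\eta$ on the worker itself, and weight $\eta$ on all but at most $bq$ honest neighbors. This proves (a).

For (b), let the initial projections lie in $[0,\Delta]$, and let $E_i$ be the cumulative perturbation after $i$ steps. All projections then lie in $[-E_i,\Delta+E_i]$. Let $A_i$ and $B_i$ be the workers at distance less than $\eta^i\Delta/2$ from the upper and lower endpoint, respectively. These sets are disjoint.

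The self-weight gives $A_{i+1}\subseteq A_i$. A member of $A_i$ with $r>bq$ honest neighbors outside $A_i$ gives weight $\eta$ to one of them, so it is not in $A_{i+1}$. The same holds for $B_i$, using $-u$. While both sets are nonempty, one is not a castle and hence shrinks. So one is empty after $N$ steps, and the range is then at most $(1-\eta^N/2)\Delta+2E_N$. Iterating proves (b).

For (c), let $e_n=v-\sum_{m\in\mathcal N_n}(y_m-x)$ at worker $n$. Apply (7) with $u$ parallel to $P_je_n$, use Cauchy–Schwarz, and sum over blocks. This gives

$$\|e_n\|^2\le bq\sum_{m\in\mathcal N_n}\|y_m-x\|^2.$$

Let $X$ stack the centered vectors before aggregation. If $X=0$, nothing moves. Otherwise let $\mathcal L$ be the honest Laplacian and $\mathcal D=\operatorname{tr}(X^\top\mathcal LX)\ge\mu_2\|X\|_F^2$. The update is $X^+=(I-\eta\mathcal L)X+\eta e$. Since $\eta\|\mathcal L\|\le1$,

$$\|(I-\eta\mathcal L)X\|_F\le\|X\|_F-\frac{\eta\mathcal D}{2\|X\|_F},\qquad \|e\|_F\le\sqrt{2bq\mathcal D}\le\frac{\zeta\mathcal D}{4\|X\|_F}.$$

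Thus $\eta\|e\|_F\le\zeta(\|X\|_F-\|X^+\|_F)$. An aggregation therefore moves the mean by at most $\zeta$ times the decrease in $\sigma$. A perturbation changes the mean and $\sigma$ by at most its largest norm. Summing over the steps proves (c). ∎

### B. Proof of the Theorem

The network and the costs are fixed. Constants $C$ may depend on them, and $o(1)$ refers to $K\to\infty$. Write $\delta=\delta_{\rm out}$, $W=T+J$ and $\gamma=\alpha W$. We analyze $Q=\lceil K/W\rceil$ complete rounds. Note that $\gamma M\to0$, $J/W\to0$ and $\gamma Q\to\infty$.

**One round.** At the start of round $t$, let $c_t$ be the honest average, and define

$$R_t=\max_n\|x_n^{tW}-c_t\|,\qquad G_t=\nabla f(c_t),\qquad g_{n,t}=\nabla f_n(c_t)-G_t.$$

Let $\Delta_t$ be the largest value of $\|x_n^k-c_t\|$ during the round. With $\varepsilon_n^k$ denoting gradient noise, put

$$S_t=\frac1W\sum_{k\text{ in round }t}\max_n\|\varepsilon_n^k\|,\qquad Z_t=\frac1W\Big(\max_n\Big\|\sum_{k\text{ in phase 1}}\varepsilon_n^k\Big\|+\sum_{k\text{ in phase 2}}\max_n\|\varepsilon_n^k\|\Big).$$

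Assumption 2 gives $\mathbb ES_t^2\le N\delta_{\rm in}^2$ and $\mathbb EZ_t^2\le N\delta_{\rm in}^2(\sqrt T+J)^2/W^2=o(1)$.

Lemma 2(a), applied to the signed basis vectors, gives $\Delta_t\le\sqrt D\,\big(R_t+\gamma(\|G_t\|+\delta+S_t+L\Delta_t)\big)$. For large $K$, this implies

$$\Delta_t\le C\big(R_t+\gamma(\|G_t\|+\delta+S_t)\big).\tag{8}$$

DS commutes with translations, so we may follow the vectors $w_n^k=x_n^k-c_t+\alpha(k-tW)G_t$. Define $E_t=\gamma(J\delta/W+Z_t+L\Delta_t)$. After phase 1, each $w_n$ is within $R_t+E_t$ of $-\alpha Tg_{n,t}$. The perturbations in phase 2 total at most $E_t$. Lemma 2(a) and (b) yield

$$R_{t+1}\le C\big(\theta_J(\gamma\delta+R_t)+E_t\big),\tag{9}$$

$$c_{t+1}=c_t-\gamma(G_t+\beta_t),\qquad\|\beta_t\|\le\Psi_t+C(R_t+E_t)/\gamma.\tag{10}$$

Here $\Psi_t=\Psi(U;g_t)$ for the basis $U$ of round $t$, where

$$\Psi(U;g)^2=\sum_j\max_n\|P_jg_n\|^2\le D\delta^2 .$$

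If $\zeta\le1$, then Lemma 2(c) and $\sum_ng_{n,t}=0$ show that (10) also holds with $\Psi_t=\zeta\delta$.

**Summing over rounds.** Write $[a]=(\frac1Q\sum_{t<Q}\mathbb E\|a_t\|^2)^{1/2}$. All quantities below are finite by (8) and induction on $t$. From (8),

$$[E]\le o(1)[R]+o(\gamma)(1+[G]).$$

Since $R_0=0$ and $\theta_J\to0$, inequality (9) gives $[R]+[E]=o(\gamma)(1+[G])$. Hence $[\beta]\le[\Psi]+o(1)(1+[G])$.

For $\gamma L\le1$, smoothness gives

$$f(c_{t+1})\le f(c_t)-\tfrac\gamma2\|G_t\|^2+\tfrac\gamma2\|\beta_t\|^2 .$$

Summing over $t$, we obtain $[G]^2\le[\beta]^2+2(f(x^0)-f^*)/(\gamma Q)$. Therefore $[G]\le[\Psi]+o(1)$, and (8) gives $[\Delta]=O(\gamma)$.

During round $t$, we have $H^k\le\Delta_t^2$ and $\|\nabla f(\bar x^k)\|\le\|G_t\|+L\Delta_t$. Thus $\mathsf{Dis}=0$ and $\mathsf{Err}\le\limsup[\Psi]^2$. This proves the spectral bound. It also proves the case $b\ge D$, where there is one block and $\Psi_t\le\delta$.

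**Averaging over bases.** Let $b<D$. Group the rounds into consecutive runs of length $M$. Within each run, replace $g_t$ by its value at the start of the run. By smoothness and (10), this changes $[\Psi]$ by $O(\gamma M)=o(1)$. The last incomplete run is negligible because $M/Q\to0$.

The functions $U\mapsto\Psi(U;g)^2$ with $\max_n\|g_n\|\le\delta$ are uniformly bounded and equicontinuous. Their averages over $U_1,\dots,U_M$ therefore converge uniformly in $g$ to their expectations under a uniform basis. So

$$\mathsf{Err}\le\sup_g\mathbb E_U\Psi(U;g)^2.$$

Let block $j$ have dimension $b_j$. For a unit vector $e$, the variable $D\|P_je\|^2$ is distributed as the conditional expectation of a $\chi^2_{b_j}$ variable given the direction of the underlying Gaussian vector in $\mathbb R^D$. By Jensen's inequality, for $0<s<1$,

$$\mathbb E\exp\big(\tfrac s2D\|P_je\|^2\big)\le(1-s)^{-b_j/2}.$$

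Bounding a maximum of exponentials by their sum, and using $-\ln(1-s)\le s/(1-s)$, we get

$$\mathbb E\max_n\|P_jg_n\|^2\le\frac{\delta^2}D\min_{0<s<1}\Big(\frac{2\ln N}s+\frac{b_j}{1-s}\Big)=\frac{\delta^2}D\big(\sqrt{b_j}+\sqrt{2\ln N}\big)^2 .$$

Summing over blocks with Minkowski's inequality gives

$$\mathbb E_U\Psi(U;g)^2\le\delta^2\Big(1+\sqrt{2\lceil D/b\rceil\ln N/D}\Big)^2.$$

Finally, $\lceil D/b\rceil/D\le2/(b+1)$ when $D>b$. This proves (4). ∎

## Appendix C: Proof of Proposition 2

Take three cliques $K_0,K_+,K_-$ of size $r^2$. In each of $K_+$ and $K_-$, link $r$ workers to $r$ disjoint groups of $r$ workers in $K_0$. Give the cliques the costs $\frac12\|x\|^2$, $\frac12\|x-2e\|^2$ and $\frac12\|x+2e\|^2$, respectively, where $e$ is a unit vector.

In scenario $\pm$, the honest set is $K_0\cup K_\pm$. The third clique is Byzantine but follows the algorithm. Each honest worker has at most one Byzantine neighbor. As in Step 3 of Section VII, every castle contains more than half of $K_0$. Both scenarios are therefore $(r,q)$-networks, with minimizer $\pm e$ and $\delta_{\rm out}=1$.

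A fixed worker in $K_0$ has the same trajectory $x^k$ in both scenarios, and

$$\tfrac12\big(\|x^k-e\|^2+\|x^k+e\|^2\big)\ge1.$$

Since $\mathsf{Dis}=0$, the time-averaged mean squared distance between $x^k$ and the honest average vanishes in each scenario. Hence $\mathsf{Err}\ge1=\delta_{\rm out}^2$ in at least one of them. ∎
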